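# A short proof of weak convergence for an alternating proximal algorithm with penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f,g$ be closed convex proper functions on real Hilbert spaces and let $A,B$ be bounded linear operators. Attouch, Cabot, Frankel and Peypouquet proved that an alternating proximal algorithm with penalty parameters $1/\gamma_n$ converges weakly to a solution of $\min\{f(x)+g(y):Ax=By\}$, together with the values of $f$ and $g$. They assume that a solution exists, that the increments of $1/\gamma_n$ are bounded above, that the gaps of the penalized problems (scaled by $\gamma_n$) are summable, and that a qualification condition holds. We give a short, self-contained proof, in which the main estimate is a single induction along segments joining the iterates to a solution. The qualification condition is not needed, provided the optimal value is finite.

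*Key words and phrases.* Convex minimization, alternating minimization, proximal algorithm, penalization, weak convergence.

## 1. Introduction

Consider three real Hilbert spaces $\mathcal X,\mathcal Y,\mathcal Z$, closed convex proper functions $f:\mathcal X\to\mathbb R\cup\{+\infty\}$ and $g:\mathcal Y\to\mathbb R\cup\{+\infty\}$, and bounded linear operators $A:\mathcal X\to\mathcal Z$ and $B:\mathcal Y\to\mathcal Z$. For the problem

$$(\mathcal P)\qquad \min\{f(x)+g(y):\ Ax=By\},$$

Attouch, Cabot, Frankel and Peypouquet [3] introduced the iteration

$$(\mathcal A)\quad\begin{cases}x_{n}=\operatorname{argmin}_{\zeta\in\mathcal X}\big\{\gamma_{n}f(\zeta)+\frac12\|A\zeta-By_{n-1}\|^2+\frac\alpha2\|\zeta-x_{n-1}\|^2\big\},\\[3pt] y_{n}=\operatorname{argmin}_{\eta\in\mathcal Y}\big\{\gamma_{n}g(\eta)+\frac12\|Ax_{n}-B\eta\|^2+\frac\nu2\|\eta-y_{n-1}\|^2\big\},\end{cases}$$

where $n\ge1$, the numbers $\alpha,\nu,\gamma_n$ are positive, and $(x_0,y_0)$ is arbitrary.

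Their main result [3, Theorem 4.4] states that $(x_n,y_n)$ converges weakly to a solution and that $f(x_n)$ and $g(y_n)$ converge to their values at the limit. It assumes solvability of $(\mathcal P)$, conditions (H1) and (H2) of Section 2, and the Attouch–Brézis qualification condition

$$(QC)\qquad \bigcup_{\lambda>0}\lambda\big(\operatorname{dom}f\times\operatorname{dom}g-\{(x,y):Ax=By\}\big)\ \text{ is a closed subspace.}$$

The difficulty is to control the objective at the iterates themselves while the penalty grows. The proof in [3] does this in four stages:

1. The squared residuals are shown to be summable.
2. The penalized values are shown to be almost decreasing, hence convergent.
3. Their limit is identified by means of an auxiliary series.
4. A multiplier supplied by the Attouch–Brézis theorem and a subsequence argument transfer this limit to the objective.

We replace these stages by one induction. If a point is moved toward a solution, so that its distance is multiplied by $s\in[0,1]$, then its objective gap is at most $s$ times the original one, whereas its penalty is multiplied by $s^2$. The spare factor $s$ absorbs the growth of $1/\gamma_n$. This gives an explicit upper bound on the penalized values, with no use of residual estimates. An upper bound is enough, because lower semicontinuity does the rest. The ingredients have the following origins.

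a) *Alternating minimization.* Lemma 3.1 is inequality (18) of [3] with its nonnegative remainders discarded; for a fixed penalty see [1]. We derive it in the manner of the five-point property of Csiszár and Tusnády [7], see also [9]. As in [3], convergence of the distances to solutions is combined with Opial's argument [10], and $f$ and $g$ are separated by lower semicontinuity.

b) *Penalization.* Condition (H2) goes back to Cabot [6]; see [2] for continuous time. Related weak convergence theorems for non-alternating methods are proved under qualification conditions in [5, 8]. Setting aside part of the penalty to control feasibility is a familiar device in the line of work begun in [4]. Here it is done with a midpoint, without multipliers.

c) *Comparison with convex combinations.* This device is classical for accelerated methods and also appears in the last-iterate analysis of Zamani and Glineur [12]. The closest precedent is Tran-Dinh [11, Lemma 2], where the same cancellation of the penalty growth yields rates for an accelerated alternating method. That work is finite-dimensional, prescribes the parameters, and assumes a saddle point. Our contribution is to use the cancellation for $(\mathcal A)$ under (H1) and (H2) alone, and thereby to shorten the proof of the theorem of [3].

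Section 2 fixes the notation and Section 3 contains the entire proof. Section 4, which is not needed for the proof, gives an example where $(QC)$ fails and a rate for polynomial parameters.

## 2. General setting and notations

Throughout, $(\mathcal P)$ is assumed to have a nonempty solution set $\mathcal S$ and a finite optimal value $m$. Finiteness is automatic in the setting of [3]: the subspace in $(QC)$ contains $0$, so some feasible point lies in $\operatorname{dom}f\times\operatorname{dom}g$.

For $\mathbf x=(x,y)\in\mathcal X\times\mathcal Y$, put

$$\Phi(\mathbf x)=f(x)+g(y)-m,\qquad \Psi(\mathbf x)=\tfrac12\|Ax-By\|^2,\qquad E_n=\gamma_n\Phi+\Psi .$$

Thus $\mathbf x\in\mathcal S$ if and only if $\Psi(\mathbf x)=0$ and $\Phi(\mathbf x)\le0$, and all three functions vanish on $\mathcal S$. The functions $f,g,\Phi,\Psi$ are closed and convex, hence weakly lower semicontinuous.

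Let $\omega_n=\inf E_n\le 0$ and $\omega_n^-=-\omega_n$. The two conditions of [3] on the parameters are

$$\text{(H1)}\quad \frac1{\gamma_{n+1}}-\frac1{\gamma_n}\le M\ \text{ for some }M>0\text{ and all }n\geq1,\qquad\qquad \text{(H2)}\quad \sum_{n\ge1}\omega_n^-<+\infty .$$

We do not require $(\gamma_n)$ to be monotone or to tend to $0$.

The subproblems in $(\mathcal A)$ are closed, proper and strongly convex. Hence $\mathbf x_n=(x_n,y_n)$ is well defined and lies in $\operatorname{dom}\Phi$ for $n\ge1$. We equip $\mathcal X\times\mathcal Y$ with the equivalent Hilbert norm

$$N(\mathbf x)=\big(\alpha\|x\|^2+\nu\|y\|^2+\|By\|^2\big)^{1/2}$$

and set

$$D_n(\mathbf x)=\tfrac12N(\mathbf x_{n-1}-\mathbf x)^2-\tfrac12N(\mathbf x_n-\mathbf x)^2 .$$

The function $D_n$ is *affine*, since the quadratic terms in $\mathbf x$ cancel, and $D_n(\mathbf x_{n-1})\le0$.

## 3. Weak convergence

### 3.1. Preliminaries

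**Lemma 3.1.** *For all $n\ge1$ and $\mathbf x\in\mathcal X\times\mathcal Y$,*

$$E_n(\mathbf x_n)\le E_n(\mathbf x)+D_n(\mathbf x).\tag{1}$$

*Proof.* Suppose that $p$ minimizes $F+q$, where $F$ is convex and proper and $q(\zeta)=\frac12\|L\zeta-b\|^2+\frac\kappa2\|\zeta-c\|^2$ with $L$ bounded and linear. Then $-\nabla q(p)\in\partial F(p)$, and expanding $q$ at $p$ gives

$$(F+q)(p)+\tfrac12\|L(p-\zeta)\|^2+\tfrac\kappa2\|p-\zeta\|^2\le(F+q)(\zeta)\quad\text{for all }\zeta.$$

Apply this to the two steps of $(\mathcal A)$, and drop the terms $\alpha\|x_n-x_{n-1}\|^2$ and $\nu\|y_n-y_{n-1}\|^2$ from the left-hand sides:

$$\begin{aligned}
2\gamma_nf(x_n)+\|Ax_n-By_{n-1}\|^2&+\|Ax_n-Ax\|^2+\alpha\|x_n-x\|^2\\
&\le2\gamma_nf(x)+\|Ax-By_{n-1}\|^2+\alpha\|x_{n-1}-x\|^2,\\[3pt]
2\gamma_ng(y_n)+\|Ax_n-By_n\|^2&+\|By_n-By\|^2+\nu\|y_n-y\|^2\\
&\le2\gamma_ng(y)+\|Ax_n-By\|^2+\nu\|y_{n-1}-y\|^2 .
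\end{aligned}$$

The quadrilateral with vertices $Ax,\ Ax_n,\ By_{n-1},\ By$ satisfies

$$\|Ax-By_{n-1}\|^2+\|Ax_n-By\|^2\le\|Ax-Ax_n\|^2+\|Ax_n-By_{n-1}\|^2+\|By_{n-1}-By\|^2+\|By-Ax\|^2,$$

because the difference of the two sides is $\|Ax-Ax_n+By_{n-1}-By\|^2$. Adding the three inequalities and dividing by $2$ gives (1). $\square$

Now let $\bar{\mathbf x}\in\mathcal S$, $\mathbf x\in\operatorname{dom}\Phi$ and $s\in[0,1]$. Since $\Phi$ is convex, $\Phi(\bar{\mathbf x})=0$ and $A\bar x=B\bar y$, we have

$$E_n\big(s\mathbf x+(1-s)\bar{\mathbf x}\big)\le s\gamma_n\Phi(\mathbf x)+s^2\Psi(\mathbf x).\tag{2}$$

### 3.2. The convergence theorem

**Theorem 3.2.** *Let $f,g$ be closed convex proper functions, let $A,B$ be bounded linear operators, and let $\alpha,\nu>0$. Assume that $(\mathcal P)$ has a solution and a finite optimal value, and that the positive sequence $(\gamma_n)$ satisfies* (H1) *and* (H2)*. Then, for every sequence generated by $(\mathcal A)$:*

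(i) *$(x_n,y_n)$ converges weakly to a solution $(x_\infty,y_\infty)$ of $(\mathcal P)$;*

(ii) *$f(x_n)\to f(x_\infty)$ and $g(y_n)\to g(y_\infty)$.*

*Proof.* Increase $M$ so that $M\ge1/\gamma_1$. Then (H1) gives $M\gamma_n\ge1/n$ for all $n\geq 1$. Fix any $\bar{\mathbf x}\in\mathcal S$ and define

$$\varepsilon_n=D_n(\bar{\mathbf x})+2\omega_n^-,\qquad \varphi_n=\frac{E_n(\mathbf x_n)}{\gamma_n}=\Phi(\mathbf x_n)+\frac{\Psi(\mathbf x_n)}{\gamma_n}.$$

**Claim 3.3.** *The sequence $(\varepsilon_n)$ is nonnegative and summable, $\Psi(\mathbf x_n)\to0$, and $N(\mathbf x_n-\bar{\mathbf x})$ converges.*

*Proof of Claim 3.3.* Inequality (2) with $\mathbf x=\mathbf x_n$ and $s=\frac12$ gives $\omega_n\le\frac12E_n(\mathbf x_n)-\frac14\Psi(\mathbf x_n)$. Together with (1) at $\bar{\mathbf x}$, this yields

$$0\le\tfrac12\Psi(\mathbf x_n)\le E_n(\mathbf x_n)+2\omega_n^-\le\varepsilon_n.\tag{3}$$

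Moreover, by telescoping,

$$\sum_{k=1}^n\varepsilon_k+\tfrac12N(\mathbf x_n-\bar{\mathbf x})^2=\tfrac12N(\mathbf x_0-\bar{\mathbf x})^2+2\sum_{k=1}^n\omega_k^- .$$

The right-hand side converges by (H2). Hence the nonnegative series $\sum\varepsilon_k$ converges, and then so does $N(\mathbf x_n-\bar{\mathbf x})$. Finally, $\Psi(\mathbf x_n)\le2\varepsilon_n\to0$. $\square$

**Claim 3.4.** *For every $n\ge1$,*

$$\varphi_n\le\frac Mn\sum_{k=1}^nk\,\varepsilon_k.\tag{4}$$

*Proof of Claim 3.4.* By (3), $\varphi_1\le\varepsilon_1/\gamma_1\le M\varepsilon_1$, which is the case $n=1$.

Let $s\in[0,1]$ satisfy $s\gamma_n\le\gamma_{n+1}$, and apply (1), with index $n+1$, at the point $s\mathbf x_n+(1-s)\bar{\mathbf x}$. The affine function $D_{n+1}$ is at most $0$ at $\mathbf x_n$ and at most $\varepsilon_{n+1}$ at $\bar{\mathbf x}$. Using (2), we obtain

$$\varphi_{n+1}\le s\Phi(\mathbf x_n)+\frac{s^2}{\gamma_{n+1}}\Psi(\mathbf x_n)+\frac{1-s}{\gamma_{n+1}}\,\varepsilon_{n+1}\le s\varphi_n+\frac{1-s}{\gamma_{n+1}}\,\varepsilon_{n+1}.\tag{5}$$

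Choose $s=1/(1+M\gamma_n)$. For this choice, $s\gamma_n\le\gamma_{n+1}$ is exactly (H1). Also $1-s=Ms\gamma_n\le M\gamma_{n+1}$, and $s\le n/(n+1)$ because $M\gamma_n\ge1/n$. If (4) holds for $n$, then, its right-hand side being nonnegative,

$$\varphi_{n+1}\le\frac{M}{n+1}\sum_{k=1}^nk\,\varepsilon_k+M\varepsilon_{n+1},$$

which is (4) for $n+1$. $\square$

The right-hand side of (4) tends to $0$ by dominated convergence, since $(k/n)\varepsilon_k\le\varepsilon_k$ for $k\le n$. As $\Phi(\mathbf x_n)\le\varphi_n$, we have shown that

$$\Psi(\mathbf x_n)\to0\qquad\text{and}\qquad\limsup_{n\to\infty}\Phi(\mathbf x_n)\le0.\tag{6}$$

(i) The sequence $(\mathbf x_n)$ is bounded by Claim 3.3. By (6) and weak lower semicontinuity, all its weak sequential cluster points lie in $\mathcal S$. Let $\mathbf x'$ and $\mathbf x''$ be two of them. Claim 3.3 holds for every solution, so

$$N(\mathbf x_n-\mathbf x')^2-N(\mathbf x_n-\mathbf x'')^2$$

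converges. This quantity is a continuous affine function of $\mathbf x_n$. Along the two subsequences it therefore tends to $-N(\mathbf x'-\mathbf x'')^2$ and to $N(\mathbf x'-\mathbf x'')^2$. Hence $\mathbf x'=\mathbf x''$, and (i) follows.

(ii) The sequences $f(x_n)-f(x_\infty)$ and $g(y_n)-g(y_\infty)$ have nonnegative lower limits, by (i) and weak lower semicontinuity. Their sum is $\Phi(\mathbf x_n)$, whose upper limit is nonpositive by (6). Both therefore tend to $0$. $\square$

## 4. Further results

Theorem 3.2 contains [3, Theorem 4.4], and it also applies to problems without a Lagrange multiplier.

**Example 4.1.** Let $\mathcal X=\mathcal Y=\mathcal Z=\mathbb R$ and let $A=B$ be the identity. Take $f(x)=-\sqrt x$ for $x\ge0$ and $f(x)=+\infty$ otherwise, and let $g$ be the indicator function of $\{0\}$. Then $\mathcal S=\{(0,0)\}$ and $m=0$. The set in $(QC)$ is the half-plane $\{(u,v):u\ge v\}$, so $(QC)$ fails. There is no multiplier either, since $\partial f(0)=\emptyset$. However,

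$$\omega_n=\min_{x\ge0}\big\{\tfrac12x^2-\gamma_n\sqrt x\big\}=-\tfrac32(\gamma_n/2)^{4/3},$$

so (H1) and (H2) hold for $\gamma_n=1/n$.

Another choice of $s$ in (5) gives rates. Comparable rates for a non-alternating method, under a qualification condition and geometric assumptions, appear in [5, Theorem 2.3].

**Proposition 4.2.** *Under the assumptions of Theorem 3.2, suppose that $\gamma_n=c\,n^{-p}$ with $c>0$ and $0<p\le1$. Then*

$$\max\{f(x_n)+g(y_n)-m,\,0\}=o(n^{p-1})\qquad\text{and}\qquad\|Ax_n-By_n\|^2=o(1/n).$$

*Proof.* Since $(n\gamma_n)$ is nondecreasing, we may take $s=n/(n+1)$ in (5). This gives $(n+1)\varphi_{n+1}\le n\varphi_n+\varepsilon_{n+1}/\gamma_{n+1}$. Starting from $\varphi_1\le\varepsilon_1/\gamma_1$, we find

$$nE_n(\mathbf x_n)=n\gamma_n\varphi_n\le\sum_{k=1}^n(k/n)^p\,\varepsilon_k .$$

The last sum tends to $0$ by dominated convergence. The first estimate follows because $\gamma_n\Phi\le E_n$.

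Next, $\gamma_{n+1}\le\gamma_n$ and $\Psi\geq0$ give $E_{n+1}\ge(\gamma_{n+1}/\gamma_n)E_n\ge\omega_n$. Thus $(\omega_n^-)$ is nonincreasing. Being summable, it is $o(1/n)$, and the second estimate follows from (3). $\square$
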